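# Neural Quantum States from a Few Low-Precision Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-precision variational Monte Carlo (VMC) keeps a neural quantum state in double precision and draws samples from a copy with rounded parameters. If the rounding unit is $u$, this downcast biases expectation values at first order in $u$. We ask how much of the bias can be removed by dividing the Markov chains among $K$ differently rounded copies and taking a weighted average of their results. We give an explicit scheme with bias of order $u^{1+1/2+\cdots+1/K}$, valid for every smooth network and every number format, with asymptotically no sampling overhead. We prove that this harmonic exponent is the best that can be guaranteed for all formats. With positive weights, the optimal exponent is exactly $2-2^{1-K}$. For binary floating point, the harmonic exponent is optimal up to three copies, and the optimal exponent grows like $\sqrt K$. All lower bounds hold already for few-spin observables in typical product states.

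## I. Introduction

Neural quantum states (NQS) represent a many-body wavefunction by a neural network that is trained on samples from its own Born distribution [1]. Generating these samples is a major cost. Solinas, Valenti, Bou-Rabee and Wiersema [2] reduce it by keeping a master network in double precision and downcasting it, at every optimization step, to a half-precision copy that drives the Markov chains.

This procedure has two sources of error: the parameters are rounded, and so is the arithmetic. The first error is the same in every chain, so no amount of sampling removes it. Yet VMC runs many chains in parallel, and nothing requires them to share one downcast. This raises a question: *how accurately can $K$ low-precision copies of a network reproduce the expectation values of the master?*

If expectation values were linear in the parameters, $K$ copies with $b$ bits each would give about $Kb$ bits. They are not linear. A copy carries new digits only if it is moved away from the master, and moving it creates nonlinear errors that the other copies must cancel. We determine the outcome of this competition.

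### A. Our Contribution

1. We construct $K$ copies whose signed average has bias $O(u^{H_K})$, where $H_K=1+\frac12+\dots+\frac1K$. We prove a lower bound that matches it up to a constant depending only on $K$ (Theorems III.1 and III.2).

2. We show that the optimal bias with positive weights is $\Theta(u^{2-2^{1-K}})$. About $\log_2 b$ copies therefore nearly double the number of correct bits (Theorem III.3).

3. For binary floating point, we show that the optimal exponent equals $H_K$ for $K\le3$ and always lies between $1+\frac12\lfloor\sqrt{K-1}\rfloor$ and $1+\sqrt{K-1}$. Multiplying the number of correct bits by $\alpha$ thus takes $\Theta(\alpha^2)$ copies (Theorem III.4).

### B. Previous Work

Perturbation theory for Markov chains bounds the bias of a single approximate sampler [2, 3]. The bounds of Ref. [2] are of first order in the standard deviation $\sigma$ of the log-density error. Their Eq. (14) is described there as quadratic, but $1-e^{\sigma^2}\operatorname{erfc}\sigma=2\sigma/\sqrt\pi+O(\sigma^2)$.

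The closest work is that of Aifer et al. [4] on thermodynamic hardware. They average over stochastically rounded parameters and reduce the error from first to second order. Mixing gives a similar quadratic gain in gate synthesis [5], and stochastic rounding of trained networks is studied in Refs. [6, 7]. With $K$ independent roundings, however, a first-order fluctuation of size $u/\sqrt K$ remains, so accuracy $u^2$ takes about $u^{-2}$ copies. Koczor, Morton and Benjamin [8] remove the discretization bias of Pauli rotations exactly, using signed weights. Their method relies on the trigonometric form of the gates, draws random configurations, and has an overhead exponential in the number of parameters times $u^2$. Other methods recover precision by changing the computation inside the network [9, 10, 11].

We treat the low-precision sampler as a black box and fix the number of copies. To our knowledge, optimal rates were not known in this setting for any $K\ge2$.

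Several of our tools are classical. The constructions use Richardson extrapolation with amplified errors, as in zero-noise extrapolation [12], together with error feedback [13], interpolation along a curve through the target [14], and Toom's use of digits as polynomial coefficients [15]. The lower bounds use fooling functions [16] built from products of hyperplanes, as in Castelnuovo's classical argument, and a compression-type union bound [17].

## II. Variational Monte Carlo with Several Copies

An NQS with parameters $\vartheta\in\mathbb R^{N_\theta}$ defines a distribution $\pi_\vartheta(x)\propto|\psi_\vartheta(x)|^2$ on $\mathcal X=\{0,1\}^N$. We write $\theta$ for the master parameters and $\|\cdot\|$ for the maximum norm, and choose units in which $\|\theta\|\le1/2$. For an observable $f:\mathcal X\to\mathbb R$, let

$$\Phi(\vartheta)=\mathbb E_{x\sim\pi_\vartheta}[f(x)].$$

In the scheme of Ref. [2], local energies and logarithmic derivatives are evaluated with the master network. The energy, its gradient and the preconditioner are then built from quantities of this form, with $f$ held fixed. We assume that $\Phi$ is smooth and set

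$$M=\max_{1\le j\le K+1}\ \sup_{\|\vartheta-\theta\|\le1/2}\ \sup_{\|v_1\|,\dots,\|v_j\|\le1}\big|D^j\Phi(\vartheta)[v_1,\dots,v_j]\big|.$$

A *format of resolution $u$* is a finite set $\mathbb F\subset\mathbb R$ such that every $z\in[-1,1]$ has a rounding $\operatorname{fl}(z)\in\mathbb F$ with $|\operatorname{fl}(z)-z|\le u$. It is *regular* if, in addition, distinct elements of $\mathbb F\cap[1/4,1]$ differ by at least $u/2$. Two examples will be used.

- *Binary floating point* with $b$ significant bits ($b=11$ for `f16`, $b=8$ for `bf16`) is regular with $u=2^{-b}$. It contains $u\mathbb Z\cap[-1,1]$.
- The *jittered format* consists of the points $(j+\xi_j)u$ for integers $|j|\le2/u$, with $\xi_j$ independent and uniform on $[0,1/2]$. It is always regular.

A *$K$-copy scheme* chooses copies $\theta_1,\dots,\theta_K\in\mathbb F^{N_\theta}$ and real weights $c_k$ that sum to one. These may depend on $\theta$, the format and the network, but not on $f$. The error of the scheme at stationarity is

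$$\operatorname{bias}(f)=\Big|\Phi(\theta)-\sum_{k=1}^Kc_k\Phi(\theta_k)\Big|.$$

The scheme is a *mixture* if all $c_k\ge0$. When samples are allocated in proportion to $|c_k|$, the asymptotic variance is at most $(\sum_k|c_k|)^2$ times that of the worst single copy.

Throughout, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $K$, and "small $u$" means below a threshold that depends only on $K$.

## III. Several Copies During Sampling

We first give a scheme that works in any format and then show that it is optimal. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

### A. Extrapolation to Zero Rounding Error

We place the master and all the copies on one polynomial curve. Set $t_0=0$, $\theta_0=\theta$ and $t_k=k\,u^{1/k}$. Let $\gamma_k$ be the vector polynomial of degree at most $k$ with $\gamma_k(t_i)=\theta_i$ for $0\le i\le k$. The copies are defined recursively, and the weights explicitly, by

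$$\theta_k=\operatorname{fl}\big(\gamma_{k-1}(t_k)\big),\qquad c_k=\prod_{\substack{1\le i\le K\\ i\ne k}}\frac{t_i}{t_i-t_k}.\tag{1}$$

The first copy is the ordinary downcast. Each later copy is obtained by extrapolating the earlier rounding errors and rounding again. No evaluation of the network is needed.

**Theorem III.1 (Harmonic extrapolation).** *Let $\mathbb F$ be any format of resolution $u$, with $Ku^{1/K}\le2/5$. For every observable, the scheme in Eq. (1) satisfies*

$$\operatorname{bias}(f)\le(3/2)^K K!\;M\,u^{H_K},\qquad \sum_k|c_k|\le1+2^{K+1}\sqrt u.$$

The exponent has a simple origin. At distance $u^{1/k}$ along the curve, a degree-$k$ term with bounded coefficients can absorb one rounding error. The curve can therefore be bent through a representable point at each of these distances while its derivatives stay bounded. The extrapolation error is the product of the distances.

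### B. Optimality of the Harmonic Exponent

For the lower bounds we use the simplest NQS, a restricted Boltzmann machine (RBM) with no hidden units, $\log\psi_\vartheta(x)=\vartheta\cdot x$. The spins $s_i=2x_i-1$ are then independent, with magnetizations $\tanh\vartheta_i$.

A *typical product state* has $N\ge\ln(1/u)$ spins, and master magnetizations drawn independently and uniformly from $J=[0.35,0.45]$. Every observable used below satisfies $|f|\le1$ and involves at most $K+1$ spins, so $M\lesssim1$.

**Theorem III.2.** *Fix $K$, and take the jittered format and an independent typical product state. With probability tending to one as $u\to0$, the following holds. For every choice of $K$ copies there is an observable $f$ of at most $K$ spins, with $|f|\le1$, such that*

$$\Phi(\theta_1)=\dots=\Phi(\theta_K)=0,\qquad|\Phi(\theta)|\gtrsim u^{H_K}.\tag{2}$$

Hence no scheme can guarantee a larger exponent from the bound $|\operatorname{fl}(z)-z|\le u$ alone. Nonlinear functions of the $K$ expectation values do not help either, since these values are the same for $f$ and $-f$.

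The proof shows that, after two simple reductions, the error vectors of any $n$ copies span a volume $\gtrsim u^n$. This volume is bounded by a product of $n$ distances from the master to affine hulls of copies. The identity

$$\sum_{l=1}^n(H_n-H_{n-l})=n,\qquad H_0=0,\tag{3}$$

then yields a hyperplane that contains $l$ of the copies and stays at distance $\gtrsim u^{H_n-H_{n-l}}$ from the master. We multiply such hyperplanes until every copy is covered, and the exponents telescope.

### C. Positive Weights

Signed weights suffice for expectation values, but producing samples requires a mixture. Put $\lambda=u^{-2^{1-K}}$, $w_k=\lambda^{1-2^{k-1}}$ and $r_0=0$, and define

$$\theta_k=\operatorname{fl}\Big(\theta-\frac{r_{k-1}}{w_k}\Big),\qquad r_k=r_{k-1}+w_k(\theta_k-\theta),\qquad c_k=\frac{w_k}{\sum_lw_l}.\tag{4}$$

**Theorem III.3 (Mixtures).**

*(a) In any format of resolution $u\le1/16$, the mixture in Eq. (4) satisfies*

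$$\operatorname{bias}(f)\le(2K+1)\,M\,u^{2-2^{1-K}}.$$

*(b) Fix $K$, and take any regular format and a typical product state. With probability tending to one as $u\to0$, every mixture of $K$ copies has bias $\gtrsim u^{2-2^{1-K}}$ on some observable of at most two spins with $|f|\le1$.*

For $u=2^{-b}$ and $K=1+\lceil\log_2b\rceil$, part (a) gives bias at most $(4K+2)Mu^2$. This takes four copies in `bf16` and five in `f16`, compared with about $u^{-2}$ independent stochastic roundings. By part (b), negative weights strictly improve the exponent from $K=3$ onward.

### D. Floating-Point Formats

Floating-point numbers have a property that jittered ones lack. They contain an equally spaced grid, and a polynomial of low degree can pass through many grid points exactly.

**Theorem III.4.**

*(a) Suppose that $\mathbb F\supset u\mathbb Z\cap[-1,1]$, and let $K=p^2+1$ with $p\ge1$ an integer. For small $u$ there is an explicit scheme with*

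$$\operatorname{bias}(f)\lesssim M\,u^{1+p/2},\qquad\sum_k|c_k|-1\lesssim\sqrt u.$$

*(b) For every regular format, the conclusion of Theorem III.2 holds with $H_K$ replaced by $1+\sqrt{K-1}$. For $K\le3$ it holds with $H_K$ itself.*

Equal spacing does eventually beat the harmonic exponent: for $K=65$, part (a) gives $5$, whereas $H_{65}<4.8$. The optimal exponents are summarized below.

| Weights and format | $K=1$ | $K=2$ | $K=3$ | General $K$ |
|---|---|---|---|---|
| Positive, any regular format | $1$ | $3/2$ | $7/4$ | $2-2^{1-K}$ |
| Signed, worst format | $1$ | $3/2$ | $11/6$ | $H_K$ |
| Signed, floating point | $1$ | $3/2$ | $11/6$ | $\Theta(\sqrt K)$ |

## IV. Practical Considerations

### A. A Two-Copy Example

Take one spin with $\theta=0.3$ on the grid of spacing $u=2^{-8}$. Equation (1) gives the copies $77/256$ and $83/256$, with weights $32/31$ and $-1/31$. The bias of the magnetization falls from $7.1\times10^{-4}$ to $2.8\times10^{-5}$. Only one sample in 33 is drawn from the second copy.

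### B. System Size

The system size enters the upper bounds only through $M$. For an RBM with real parameters, $\pi_\vartheta$ is a marginal of an Ising model with two replicas of the hidden layer and couplings linear in $\vartheta$. The partial derivatives of $\Phi$ are then connected correlation functions. Thus $M$ is bounded independently of $N$ whenever these correlations are uniformly summable.

Importance reweighting with the master network also removes the bias, and it is the simpler remedy when $Nu^2$ is small. For typical product states, however, the variance of its weights grows exponentially in $Nu^2$. The overhead $\sum_k|c_k|$ of our schemes does not depend on $N$.

### C. Arithmetic Noise

The noisy RBM of Ref. [2] adds frozen independent errors $\delta(x)\sim\mathcal N(0,\sigma^2)$ to the log-density. If arithmetic errors are modeled in this way, the standard second-moment calculation for the random energy model [18] controls their effect.

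Let $\pi$ be the distribution of one copy and $\tilde\pi\propto\pi e^\delta$, and put $X(x)=e^{\delta(x)-\sigma^2/2}-1$. Then

$$\mathbb E_{\tilde\pi}f-\mathbb E_\pi f=\sum_x\pi(x)X(x)f(x)-\mathbb E_{\tilde\pi}[f]\sum_x\pi(x)X(x).$$

The $X(x)$ are independent and centered, with variance $e^{\sigma^2}-1$. For a fixed $f$ with $|f|\le1$, the mean absolute value of the difference is therefore at most $2[(e^{\sigma^2}-1)\sum_x\pi(x)^2]^{1/2}$.

This is exponentially small in $N$ when the collision entropy of $\pi$ is extensive, and the downcast is then the dominant source of bias. Correlated arithmetic errors are not covered by our results.

## V. Conclusion

Dividing the Markov chains among a few coordinated downcasts raises the order of the rounding bias, with no change to the sampler. We found the optimal order exactly for mixtures, and for signed schemes that must work in every format. For floating point we found it exactly up to three copies, and within a factor of about two in general. Its exact value for $K\ge4$ remains open.

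Our constants for signed schemes grow quickly with $K$, so two or three copies are the realistic range for present formats. We have not tested the schemes in a full VMC optimization. Since the upper bounds use only smoothness in the parameters, they apply equally to energy-based models and to hardware samplers with discretized couplings.

## Appendix A: Proofs of the Upper Bounds

Let $\gamma$ be a smooth curve and $g=\Phi\circ\gamma$. Faà di Bruno's formula states that

$$g^{(K)}=\sum_{\mathcal P}D^{|\mathcal P|}\Phi(\gamma)\big[\gamma^{(|B|)}:B\in\mathcal P\big],\tag{A1}$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,K\}$, of which there are at most $K!$. If $c_k$ are the Lagrange weights for evaluating at $t$ from distinct nodes $t_1,\dots,t_K$, then

$$g(t)-\sum_kc_kg(t_k)=\frac{g^{(K)}(\tau)}{K!}\prod_k(t-t_k)\tag{A2}$$

for some $\tau$ in the convex hull of $t$ and the nodes.

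**Proof of Theorem III.1.**

*Step 1: The curve is bounded.* In Newton form,

$$\gamma_k=\theta+\sum_{l=1}^ka_l\,\omega_l,\qquad\omega_l(t)=\prod_{i=0}^{l-1}(t-t_i),\qquad a_k=\frac{\theta_k-\gamma_{k-1}(t_k)}{\omega_k(t_k)}.$$

Since $t_i\le i\,u^{1/k}$ for $0\le i<k$, we have

$$t_k-t_i\ge(k-i)\,u^{1/k},\tag{A3}$$

and hence $\omega_k(t_k)\ge k!\,u$.

Suppose that $\|a_l\|\le1/l!$ for all $l<k$. On $[0,t_K]$ we then have $\|\gamma_{k-1}-\theta\|\le e^{t_K}-1<1/2$, because $t_K\le2/5$. The vector being rounded therefore lies in $[-1,1]^{N_\theta}$, and $\|a_k\|\le1/k!$.

By induction, $\gamma=\gamma_K$ stays within $1/2$ of $\theta$ on $[0,t_K]$. On the same interval, for $j\ge1$,

$$\|\gamma^{(j)}\|\le\sum_{l\ge j}\frac{t_K^{\,l-j}}{(l-j)!}\le\frac32.$$

*Step 2: The bias.* Equation (A1) gives $|g^{(K)}|\le K!\,(3/2)^KM$. Apply Eq. (A2) at $t=0$, using $g(0)=\Phi(\theta)$, $g(t_k)=\Phi(\theta_k)$ and $\prod_kt_k=K!\,u^{H_K}$.

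*Step 3: The weights.* By Eq. (A3),

$$|c_k|\le\prod_{i=1}^{k-1}\frac{i\,u^{1/i-1/k}}{k-i}\prod_{i=k+1}^K\frac{i}{i-k}=\binom Kk u^{H_k-1}.$$

Since the weights sum to one, $\sum_k|c_k|\le1+2\sum_{k\ge2}|c_k|\le1+2^{K+1}\sqrt u$. ∎

**Proof of Theorem III.3(a).** The residual $r_k$ equals $w_k$ times the $k$th rounding error, so $\|r_1\|\le u$. If $2\le k\le K$ and $\|r_{k-1}\|\le w_{k-1}u$, then

$$\|r_{k-1}\|/w_k\le u\lambda^{2^{k-2}}\le\sqrt u.$$

The vector being rounded lies in $[-1,1]^{N_\theta}$, so $\|r_k\|\le w_ku$. Moreover $\|\theta_k-\theta\|\le2u\lambda^{2^{k-2}}\le1/2$.

It follows that $w_k\|\theta_k-\theta\|^2\le4\lambda u^2$ for every $k$, and that $\|r_K\|\le w_Ku=\lambda u^2$. Since $\sum_lw_l\ge1$, Taylor's theorem gives

$$\operatorname{bias}(f)\le M\|r_K\|+\frac M2\sum_kw_k\|\theta_k-\theta\|^2\le(2K+1)M\lambda u^2.\qquad∎$$

**Proof of Theorem III.4(a).** Let $L=\lceil u^{-1/2}\rceil$ and expand each coordinate in base $L$:

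$$\theta/u=a_0+\sum_{j\ge1}a_jL^{-j}.$$

Here the $a_j$ are integer vectors, with entries in $[0,L)$ for $j\ge1$. Put $\gamma(t)=u\sum_{j=0}^pa_jt^j$, so that $\|\gamma(1/L)-\theta\|\le u^{1+p/2}$.

On $[0,p^2]$ we have $\|\gamma-\theta\|\lesssim\sqrt u$ and $\|\gamma^{(j)}\|\lesssim\sqrt u$ for $j\ge1$. For small $u$, the $K$ points $\gamma(0),\dots,\gamma(p^2)$ therefore belong to $\mathbb F^{N_\theta}$. Take them as the copies, with the Lagrange weights for $t=1/L$. Every weight except that of node $0$ has absolute value $\lesssim1/L$, which proves the bound on the weights.

Derivatives of $\gamma$ of order greater than $p$ vanish. Since $K=p^2+1$, every nonzero term of Eq. (A1) has at least $p+1$ blocks, so $|g^{(K)}|\lesssim Mu^{(p+1)/2}$. The product in Eq. (A2) has absolute value $\lesssim\sqrt u$. The weighted average thus differs from $\Phi(\gamma(1/L))$ by $\lesssim Mu^{1+p/2}$, and this value differs from $\Phi(\theta)$ by at most $Mu^{1+p/2}$. ∎

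## Appendix B: Proofs of the Lower Bounds

Throughout, $u$ is small. The spins are independent, so we may ignore all but $\lceil\ln(1/u)\rceil$ of them and take $N$ equal to this number. Write

$$m=\tanh\theta,\qquad y_k=\tanh\theta_k,\qquad v_{ik}=y_{k,i}-m_i.$$

If a polynomial $Q$ is affine in each variable, the observable $f=Q(s_1,\dots,s_N)$ has $\Phi(\theta)=Q(m)$ and $\Phi(\theta_k)=Q(y_k)$.

Let $\mathbb G=\tanh(\mathbb F\cap[1/4,1])$. For a regular format, $|\mathbb G|\le2/u$ and distinct points of $\mathbb G$ differ by at least $u/5$. If $|v_{ik}|\le1/10$, then $y_{k,i}\in\mathbb G$. We write $\mathbf 1$ for the all-ones vector.

### 1. Separating the master from the copies

For a set $I$ of sites and a nonempty set $T$ of copies, define

$$d_I(T)=\min_{\sum_{k\in T}c_k=1}\ \max_{i\in I}\Big|\sum_{k\in T}c_kv_{ik}\Big|.$$

Let $V_I(T)$ be the largest absolute value of a $|T|\times|T|$ minor of $(v_{ik})_{i\in I,\,k\in T}$, with $V_I(\emptyset)=1$.

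**Lemma B.1.** *Let $|T|=j\le|I|$.*

*(a) There is an affine function $\Lambda$ of at most $j$ sites in $I$ such that $|\Lambda|\le1$ on $[-1,1]^N$, $\Lambda(y_k)=0$ for $k\in T$, and $|\Lambda(m)|=d_I(T)/2$.*

*(b) There are sets $T_l\subset T$ with $|T_l|=l$ such that $V_I(T)\le(j!)^2\prod_{l=1}^jd_I(T_l)$.*

*Proof.* (a) Fix $k_0\in T$. By duality, $d_I(T)$ is the maximum of $z\cdot(y_{k_0}-m)$ over all $z$ supported on $I$ with $\|z\|_1\le1$ and $z\cdot(y_k-y_{k_0})=0$ for $k\in T$. The maximum is attained at a vertex of this polytope. There are only $j-1$ equations, so a vertex lies in a face of the $\ell^1$ ball of dimension at most $j-1$. It therefore has at most $j$ nonzero entries. Take $\Lambda(y)=z\cdot(y-y_{k_0})/2$.

(b) Let $c$ attain $d_I(T)$, and choose $k$ with $|c_k|\ge1/j$. In a submatrix $A$ attaining $V_I(T)$, replace column $k$ by $Ac$. This multiplies the determinant by $c_k$. Expanding along the new column gives

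$$V_I(T)\le j^2\,d_I(T)\,V_I(T\setminus\{k\}).$$

Iterating proves the claim. ∎

**Lemma B.2.** *Let $\beta_0=0$ and let $\beta_1,\dots,\beta_K$ be real numbers. Let $S_0$ be a set of copies and $I_0$ a set of at least $2K$ sites. Suppose that for every nonempty $S\subset S_0$ and every $I\subset I_0$ with $|I|\ge|I_0|-K$, some nonempty $T\subset S$ satisfies*

$$d_I(T)\gtrsim u^{\beta_{|S|}-\beta_{|S|-|T|}}.\tag{B1}$$

*Then there is a multi-affine polynomial $Q$ in at most $|S_0|$ sites of $I_0$ such that $|Q|\le1$ on $[-1,1]^N$, $Q(y_k)=0$ for $k\in S_0$, and $|Q(m)|\gtrsim u^{\beta_{|S_0|}}$.*

*Proof.* Start with $S=S_0$ and $I=I_0$. Choose $T$ as in Eq. (B1) and take its function $\Lambda$ from Lemma B.1(a). Delete $T$ from $S$, delete the sites of $\Lambda$ from $I$, and repeat until $S$ is empty. At most $|S_0|$ sites are used. The factors involve disjoint sites, so their product is multi-affine, and the exponents telescope. ∎

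We also use a preliminary step, which we call *pruning at radius $\rho$*. While some remaining copy $k$ and remaining site $i$ have $|v_{ik}|>\rho$, set aside the factor $(s_i-y_{k,i})/2$ and delete both the copy and the site. If $q$ copies are deleted, the product of these factors vanishes at each of them and has absolute value at least $(\rho/2)^q$ at $m$. All remaining entries satisfy $|v_{ik}|\le\rho$.

### 2. Two probabilistic lemmas

Given finitely many vectors in $\mathbb R^n$, choose among them a basis $g_1,\dots,g_r$ of their span with the largest $r$-dimensional volume. We call these vectors the *pivots*. By Cramer's rule, all the vectors lie in the *pivot box* $P=\sum_j[-g_j,g_j]$.

Below, the vectors have the form $v_i=a_i-m_i\mathbf 1$, with $a_i\in\mathbb G^n$, $i\in I$ and $n\le K$. Their *record* consists of $n$, the set $I$, the pivot sites, and the labels of the format points appearing in $a_i$ at those sites. There are $O(1/u)=O(e^N)$ labels. Hence there are at most $C^N$ records, where $C$ depends only on $K$.

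We say that $B\subset\mathbb R^n$ *covers* $z\in J$ if $z\mathbf 1+B$ meets $\mathbb G^n$.

**Lemma B.3.** *Fix a regular format. There is $\kappa>0$, depending only on $K$, such that the following holds with probability at least $1-u$ over $m$. If $n\le K$ and a convex set $B=-B\subset\mathbb R^n$ covers at least $N/2$ of the $m_i$, then the dilation $KB$ covers a subset of $J$ of measure at least $\kappa$.*

*Proof.* Let $I$ be the set of covered sites. Choose $v_i\in B$ with $m_i\mathbf 1+v_i\in\mathbb G^n$ for $i\in I$. Their pivot box $P$ lies in $KB$ and covers every $m_i$ with $i\in I$. It suffices to exclude the event that such a box covers measure less than $\kappa$.

Fix a record and condition on the $m_i$ at its pivot sites. This determines $P$. If $P$ covers measure less than $\kappa$, the probability that it covers all the other $m_i$ with $i\in I$ is at most $(10\kappa)^{N/2-K}$. For $N\ge4K$ and sufficiently small $\kappa$, the sum over records is at most $C^N(10\kappa)^{N/4}\le e^{-N}\le u$. ∎

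**Lemma B.4.** *Take the jittered format. Let $\rho=u^{1/K}$ and $W_i=[m_i-\rho,m_i+\rho]$. There is $\kappa>0$, depending only on $K$, such that the following holds with probability tending to one. Let $n\le K$ and $|I|\ge N/(2K^K)$, and for each $i\in I$ let $a_i$ consist of $n$ distinct points of $\mathbb G\cap W_i$. Then the matrix with rows $a_i-m_i\mathbf 1$ has an $n\times n$ minor of absolute value at least $\kappa u^n$.*

*Proof.* With probability $1-O(N^2\rho)$, the $m_i$ are pairwise more than $3\rho$ apart. Condition on such an $m$. Each point $\tanh((j+\xi_j)u)$ can then land in at most one window, so different windows depend on disjoint sets of the $\xi_j$.

If the conclusion fails, the pivot box of the rows has $n$-dimensional volume less than $2^n\kappa u^n$. Fix a record and condition on the $\xi_j$ belonging to its pivot windows. This determines $P$. Suppose that its volume is that small.

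The points $\tanh((j+\xi_j)u)$ are independent, have disjoint ranges, and have densities at most $3/u$ on the windows. For a non-pivot site $i$, the expected number of $n$-tuples of distinct points of $\mathbb G\cap W_i$ that lie in $m_i\mathbf 1+P$ is therefore at most

$$(3/u)^n\operatorname{vol}P\le6^K\kappa.$$

Such a tuple must exist at every non-pivot site of $I$, and these events are independent. Summing over records bounds the failure probability by $C^N(6^K\kappa)^{N/(2K^K)-K}$. This tends to zero if $\kappa$ is sufficiently small. ∎

### 3. Proof of Theorem III.2

Work on the event of Lemma B.4, and take any $K$ copies.

*Step 1: Distant copies.* Prune at radius $u^{1/K}$, deleting $q$ copies. The factors set aside have a product of absolute value $\gtrsim u^{q/K}$ at $m$. Every remaining entry $y_{k,i}$ lies in $\mathbb G\cap W_i$.

*Step 2: Coinciding copies.* Each remaining site partitions the remaining copies according to equality of their entries. There are at most $K^K$ partitions, so some set $I_0$ of at least $(N-K)/K^K$ sites induces a common one. Let $S_0$ contain one representative of each class. The representatives have distinct entries at every site of $I_0$. A function of these sites that vanishes at the representatives vanishes at all remaining copies.

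*Step 3: The harmonic identity.* Let $S\subset S_0$ have size $n\ge1$, and let $I\subset I_0$ satisfy $|I|\ge|I_0|-K$. For small $u$ we have $|I|\ge N/(2K^K)$. Lemmas B.4 and B.1(b) give sets $T_l\subset S$ with $|T_l|=l$ and

$$\prod_{l=1}^nd_I(T_l)\gtrsim u^n=\prod_{l=1}^nu^{H_n-H_{n-l}}.$$

The equality is Eq. (3), which holds because $1/j$ occurs in exactly $j$ of its terms. Hence $d_I(T_l)\gtrsim u^{H_n-H_{n-l}}$ for some $l$. This is Eq. (B1) with $\beta_n=H_n$.

*Step 4: Conclusion.* Multiply the polynomial of Lemma B.2 by the factors from Step 1. The product is multi-affine, is bounded by one, involves at most $K$ sites, and vanishes at every copy. Its absolute value at $m$ is $\gtrsim u^{q/K+H_{K-q}}\ge u^{H_K}$. ∎

### 4. Proof of Theorem III.3(b)

Work on the event of Lemma B.3. Discard zero weights, which only strengthens the bound to be proved, and order the rest so that $c_1\ge c_2\ge\cdots$. Let $\eta>0$ be any upper bound on the bias of all observables of at most two spins with $|f|\le1$. We may assume that $\eta\le1/(400K^2)$.

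*Step 1: Heavy copies lie near the master.* Testing with $(s_i-m_i)/2$ and $(s_i-m_i)(s_j-m_j)/4$ gives

$$\Big|\sum_kc_kv_{ik}\Big|\le2\eta,\qquad\Big|\sum_kc_kv_{ik}v_{jk}\Big|\le4\eta\quad(i\ne j).$$

At most $K$ sites have $\sum_kc_kv_{ik}^2>4K\eta$. Otherwise, $K+1$ of the vectors $(\sqrt{c_k}\,v_{ik})_k$ would have a strictly diagonally dominant, hence invertible, Gram matrix. This is impossible in dimension at most $K$. At all other sites,

$$|v_{ik}|\le\ell_k:=\sqrt{4K\eta/c_k}.$$

The $\ell_k$ are nondecreasing, and $\ell_1\le1/10$ because $c_1\ge1/K$.

*Step 2: Counting.* Let $n_0$ be the number of $k$ with $\ell_k\le1/10$. Put $L_n=\ell_{n+1}$ for $n<n_0$, and $L_{n_0}=1/10$. For $k>n$ we have $c_k\ell_k=4K\eta/\ell_k\le4K\eta/L_n$. Thus, for each $n\le n_0$, at least $N-K$ of the $m_i$ are covered by

$$B_n=\Big\{v\in\mathbb R^n:\ |v_k|\le\ell_k\text{ for }k\le n,\ \ \Big|\sum_{k\le n}c_kv_k\Big|\le\frac{5K^2\eta}{L_n}\Big\}.$$

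If $a\in\mathbb G^n$ and $a-z\mathbf 1\in KB_n$ for some $z$, then $|a_k-a_1|\le2K\ell_k$. The number of such $a$ is $\lesssim R_n$, where

$$R_n=u^{-1}\prod_{k=2}^n\max(1,\ell_k/u).$$

Since $\sum_{k\le n}c_k\ge1/K$, each $a$ confines $z$ to an interval of length $\lesssim\eta/L_n$. Lemma B.3 therefore gives $L_n\lesssim\eta R_n$.

*Step 3: Repeated squaring.* Set $q_n=\max(1,\eta R_n/u)$, so that $L_n/u\lesssim q_n$. For $n<n_0$,

$$q_{n+1}\le q_n\max(1,L_n/u)\lesssim q_n^2.$$

At $n=n_0$ we obtain $1/u\lesssim q_{n_0}\lesssim q_1^{2^{K-1}}$. For small $u$ this forces $q_1>1$. Hence $\eta/u^2=q_1\gtrsim u^{-2^{1-K}}$. ∎

### 5. Proof of Theorem III.4(b)

We prove Eq. (2) with exponent $\beta_K$ for every nondecreasing sequence that satisfies $\beta_0=0$ and

$$\beta_n\ge1+\sum_{l=1}^{n-1}(1-\beta_n+\beta_l)_+\qquad(1\le n\le K).\tag{B2}$$

The values $1,\ 3/2,\ 11/6$ satisfy Eq. (B2) with equality. The sequence $\beta_n=1+\sqrt{n-1}$ also satisfies it, because for $r=n-1\ge1$,

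$$\sum_{j=0}^{r-1}\big(1-\sqrt r+\sqrt j\big)_+\le\int_0^r\big(1-\sqrt r+\sqrt t\big)_+\,dt=\sqrt r-\tfrac13.$$

Work on the event of Lemma B.3. Prune at radius $1/10$, which costs a constant factor and leaves all remaining entries in $\mathbb G$. By Lemma B.2, it suffices to verify Eq. (B1) for any set $S$ of $n\ge1$ remaining copies and any set $I$ of at least $N/2$ remaining sites.

*Step 1: Small minors.* If a proper nonempty subset $T\subset S$ has $d_I(T)\ge u^{\beta_n-\beta_{n-|T|}}$, we are done. Otherwise, Lemma B.1(b) and Eq. (B2) show that every $T\subset S$ of size $0\le j\le n-1$ satisfies

$$u^{-j-1}V_I(T)\lesssim u^{-1-\sum_{l=1}^j(1-\beta_n+\beta_{n-l})}\le u^{-\beta_n}.\tag{B3}$$

*Step 2: Few representable rows.* Let $P$ be the pivot box of the rows $(v_{ik})_{k\in S}$, $i\in I$, and put $Z=KP+[-\mathbf 1,\mathbf 1]$. Since $\mathbb G$ is $u/5$-separated,

$$|\mathbb G^n\cap Z|\lesssim u^{-n}\operatorname{vol}\big(Z+[-u,u]^n\big).$$

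The volume of a zonotope $\sum_j[-g_j,g_j]\subset\mathbb R^n$ equals $2^n$ times the sum of $|\det|$ over all $n$-element subsets of its generators [19]. Here the generators are $K$ times the pivots, the vector $\mathbf 1$, and $u$ times the coordinate vectors.

The subset consisting of all the coordinate vectors contributes $u^n$. A subset containing $n-j-1$ of them, where $0\le j\le n-1$, contributes $u^{n-j-1}$ times a minor of order $j+1$ in the other generators. Expand this minor along $\mathbf 1$ if it is present, and along any pivot otherwise. Its absolute value is then $\lesssim\max_{|T|=j}V_I(T)$. Equation (B3) now gives

$$|\mathbb G^n\cap Z|\lesssim u^{-\beta_n}.$$

*Step 3: Conclusion.* Let $c$ attain $d_I(S)$. If $z\in J$, $a\in\mathbb G^n$ and $a-z\mathbf 1\in KP$, then $a\in Z$ and $|c\cdot a-z|\le K^2d_I(S)$. The set covered by $KP$ thus has measure $\lesssim u^{-\beta_n}d_I(S)$.

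The box $P$ covers $m_i$ for every $i\in I$, so by Lemma B.3 this measure is at least $\kappa$. Hence $d_I(S)\gtrsim u^{\beta_n}$, which is Eq. (B1) with $T=S$. ∎
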